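\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\define}[1]{{\bfseries\boldmath #1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}

\title{Dimension reduction for the \v Cech filtration of\\ $n$ growing, non-homogeneous ellipsoids}
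\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many dimensions are needed to reproduce, up to a factor $\alpha$, all Minimal Intersection Radii (MIRs) of $n$ growing ellipsoids of aspect ratio $L$.
There is a sharp threshold: $O(\log n)$ dimensions suffice if $\alpha>L$, and a power of $n$ is necessary for every $\alpha<L$.
We find the exponent, up to absolute constants, for all $1<\alpha<L$.
For example, for $L\ge2$ and $\alpha=1+\varepsilon\le 3/2$ the optimal dimension is $n^{\Theta(L\log(1/\varepsilon))}$.
If only intersections of at most $k$ ellipsoids matter and the aspect ratio is unrestricted, the optimal dimension is $n^{(k-1)/2}$, up to factors logarithmic in $n$ and in the spread of the radii.
In contrast, ellipsoids with only $m$ long axes can be projected to dimension $O(L^4(m+\log n)/\varepsilon^2)$.
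\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how far the ambient dimension of a family of growing ellipsoids can be lowered while its \v Cech filtration is approximately preserved.
Each of $n$ points $c_i\in\R^d$ carries a positive definite orientation matrix $A_i$, which defines its neighborhoods $\{x\colon (x-c_i)^\top A_i(x-c_i)\le r^2\}$.
A set $S$ of points enters the filtration at its minimal intersection radius (MIR), the first $r$ at which these neighborhoods share a point.

Giunti, Hill and Ye \cite{GHY} showed how to compute the MIR, with the aim of using ellipsoidal \v Cech complexes in manifold learning.
They identify high ambient dimension as the remaining obstacle, and suggest that further geometric insight may be needed.
For balls, the obstacle has two standard remedies.
Passing to the affine hull of the centers preserves every MIR and leaves at most $n-1$ dimensions.
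A random projection to dimension $O(\varepsilon^{-2}\log n)$ preserves every MIR up to a factor $1+\varepsilon$ \cite{Sheehy}.

We show that both remedies fail for non-homogeneous ellipsoids, and we find what replaces them.
Suppose that $I\preceq A_i\preceq L^2I$.
Let $D(n,L,\alpha)$ be the least dimension in which one can always find $n$ ellipsoids with the same MIRs up to a factor $\alpha$.
Replacing the ellipsoids by balls costs a factor $L$, so $D=O(\log n)$ when $\alpha>L$.
Our main result, Theorem~\ref{thm:main}, is that for all fixed $1<\alpha<L$ and large $n$,
\begin{equation}\label{eq:main}
D(n,L,\alpha)=n^{\Theta(\delta T)},\qquad
\delta\coloneqq\frac{L^2-\alpha^2}{L^2-1},\qquad
T\coloneqq\frac{\artanh(1/\alpha)}{\artanh(1/L)},
\end{equation}
where the implied constants are absolute.
For $L\ge2$, this has the following special cases.
\begin{center}
\begin{tabular}{ll}
\toprule
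Distortion & Optimal dimension\\
\midrule
$\alpha=(1-\theta)L$, \ $0<\theta\le 1/4$ & $n^{\Theta(\theta)}$\\
$2\le\alpha\le L/2$ & $n^{\Theta(L/\alpha)}$\\
$\alpha=1+\varepsilon$, \ $0<\varepsilon\le 1/2$ & $n^{\Theta(L\log(1/\varepsilon))}$\\
\bottomrule
\end{tabular}
\end{center}
Thus, in the worst case, no reduction to dimension $n^{o(1)}$ is more accurate than discarding the orientation matrices.
Moreover, however close $L>1$ is to $1$, no fixed power of $n$ suffices for all accuracies.
The lower bounds apply to arbitrary non-linear, data-dependent reductions, and to target ellipsoids of any shape.

Two further results concern the application in \cite{GHY}, where mainly triples and quadruples are intersected.
For subfamilies of size at most $k$ and unrestricted aspect ratio, we find the exact exponent, which is $(k-1)/2$ (Theorem~\ref{thm:skeleton}).
On the positive side, if each ellipsoid is a ball stretched along an $m$-dimensional tangent space, then a random projection to dimension $O(L^4(m+\log n)/\varepsilon^2)$ preserves the entire filtration (Theorem~\ref{thm:lowrank}).

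The upper bound in \eqref{eq:main} comes from two reductions.
The first slices the ellipsoids with a Krylov space (Section~\ref{ssec:slice}).
The second keeps a few carefully chosen long axes of each ellipsoid and then projects (Sections~\ref{ssec:project} and~\ref{ssec:threshold}).
For each of them we construct families that store too much information to be reduced much further (Section~\ref{ssec:lower}).

\subsection{Related work}\label{ssec:related}

The Johnson--Lindenstrauss lemma \cite{JL} concerns pairwise distances.
Sheehy \cite{Sheehy} extended it to \v Cech filtrations of balls, Lotz \cite{Lotz} to sets of small Gaussian width, and Arya, Boissonnat, Dutta and Lotz \cite{ABDL} to the $k$-distance.
These results use the same Euclidean norm at all points.
Complexes built from ellipsoids appear in \cite{BKSW,KL,CKMRZ}.
We know of no earlier upper or lower bounds on dimension reduction for them.

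Several of our tools come from other subjects.
Bounding an embedding dimension by counting sign patterns follows Matou\v sek \cite{Mat96}, who treated finite metrics in normed spaces.
Section~\ref{ssec:slice} combines the dual formula of \cite{GHY} with the classical Chebyshev estimate for conjugate gradients \cite{Saad}.
Section~\ref{ssec:threshold} uses a Nystr\"om approximation, a trade-off familiar from Euclidean locality-sensitive hashing \cite{AI}, correlated sampling \cite{KT}, and a volume-growth argument in the spirit of \cite{KLMN}.
The electrical network on subsets in Proposition~\ref{prop:ladder} is inspired by Belovs's learning graphs \cite{Belovs}.
Finally, Lemma~\ref{lem:program} is a version over $\R$ of known constructions of span programs \cite{KW} in secret sharing.
The exponent $(k-1)/2$ occurs there in \cite{GKW,LVW,BP}, and the hashing step is in the style of \cite{ABNP}.

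\section{Dimension reduction}\label{sec:reduction}

We write $[n]=\{1,\dots,n\}$, with $n\ge2$, and $\norm{\cdot}$ for the Euclidean or operator norm.
The recurring symbols are listed in Appendix~\ref{app:notation}.

\begin{definition}
A \define{family} of $n$ growing ellipsoids in $\R^d$ is given by functions $q_i(x)=(x-c_i)^\top A_i(x-c_i)$, $i\in[n]$, with $A_i$ positive definite.
The \define{MIR} of a non-empty set $S\subseteq[n]$ is the number $r(S)\ge0$ with
\[
r(S)^2=\min_{x\in\R^d}\max_{i\in S}q_i(x).
\]
The family has \define{aspect ratio at most $L$} if $I\preceq A_i\preceq L^2I$ for all $i$.
\end{definition}

\begin{definition}
An \define{$\alpha$-model} of a family is a family of $n$ growing ellipsoids, in any dimension and of any aspect ratio, whose MIRs $r'$ satisfy $r(S)\le r'(S)\le\alpha\, r(S)$ for all $S$.
\end{definition}

The \v Cech filtrations of a family and of an $\alpha$-model are multiplicatively $\alpha$-interleaved by the identity on vertices.
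Scaling all orientation matrices by one factor scales all MIRs, so only the ratio of the two bounds on $r'$ matters.
Our question is the following.
\begin{itemize}
\item[\textbf{Q:}] What is the least integer $D=D(n,L,\alpha)$ such that every family of $n$ growing ellipsoids of aspect ratio at most $L$, in any $\R^d$, has an $\alpha$-model in $\R^D$?
\end{itemize}
Clearly $D$ is non-decreasing in $n$ and non-increasing in $\alpha$.
For $L>1$ we set
\[
\beta\coloneqq L^2-1,\qquad u\coloneqq\artanh(1/L),
\]
so that $\sinh u=\beta^{-1/2}$ and $\cosh 2u=(L^2+1)/(L^2-1)$.
For $1<\alpha<L$, the parameters in \eqref{eq:main} satisfy $0<\delta<1<T$ and
\begin{equation}\label{eq:alpha}
\alpha^2=L^2-\beta\delta,\qquad \alpha=\coth(Tu).
\end{equation}

Let $\Delta(S)$ be the set of probability vectors supported in $S$.
For $\lambda\in\Delta(S)$, put $q_\lambda=\sum_i\lambda_iq_i$ and $h(\lambda)=\min_xq_\lambda(x)$.
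We rely on the following instance of Lagrangian duality.

\begin{lemma}[{\cite[Section 2.1]{GHY}}]\label{lem:dual}
For every family and every non-empty $S$, we have $r(S)^2=\max_{\lambda\in\Delta(S)}h(\lambda)$.
\end{lemma}

It is convenient to see $h(\lambda)$ as a least-squares problem.
Set
\[
c_\lambda=\sum_i\lambda_ic_i,\qquad
v(\lambda)=\sum_i\lambda_i\norm{c_\lambda-c_i}^2=\frac12\sum_{i,j}\lambda_i\lambda_j\norm{c_i-c_j}^2 .
\]
Let $H_\lambda$ be the space of tuples $(z_i)_{i\in\supp\lambda}$ of vectors in $\R^d$, with inner product $\sum_i\lambda_i\ip{z_i}{z_i'}$.
We identify $\R^d$ with the constant tuples, and we use bold letters for block-diagonal operators, such as $\mathbf Az=(A_iz_i)_i$.
The tuple $e=(c_\lambda-c_i)_i$ satisfies
\begin{equation}\label{eq:ls}
e\perp\R^d,\qquad \norm e^2=v(\lambda),\qquad
q_\lambda(c_\lambda+y)=\ip{e+y}{\mathbf A(e+y)}\quad(y\in\R^d).
\end{equation}
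In particular, $v(\lambda)\le h(\lambda)\le L^2v(\lambda)$ when the aspect ratio is at most $L$.
Primes will always denote the corresponding quantities of a model.

\subsection{Reduction by slicing}\label{ssec:slice}

Translate the family so that $c_1=0$, and define the increasing sequence of subspaces
\[
V_1=\operatorname{span}\{c_1,\dots,c_n\},\qquad V_{t+1}=V_1+A_1V_t+\dots+A_nV_t .
\]
By induction, $\dim V_t\le n^t-1$.
Since $V_t$ contains all the centers, the restrictions of the $q_i$ to $V_t$ form a family of growing ellipsoids.

\begin{proposition}\label{prop:slice}
If the aspect ratio is at most $L$, the restriction to $V_t$ is a $\coth(2tu)$-model.
Hence $D(n,L,\alpha)\le n^{\lceil T/2\rceil}$ for $1<\alpha<L$.
\end{proposition}

\begin{proof}
Clearly $h'\ge h$.
By Lemma~\ref{lem:dual}, it suffices to show that $h'(\lambda)\le\coth^2(2tu)\,h(\lambda)$ for every $\lambda$.
If $e=0$, both sides vanish, so we may rescale the centers to get $\norm e=1$.

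Let $M$ be the compression of $\mathbf A$ to $\R e\oplus\R^d$. Its spectrum lies in $[1,L^2]$.
The $\R^d$-component of $Me$ is $\sum_i\lambda_iA_i(c_\lambda-c_i)\in V_2$.
For $y\in V_j$, the $\R^d$-component of $My$ is $\sum_i\lambda_iA_iy\in V_{j+1}$.
Therefore $p(M)e\in\R e\oplus V_t$ for every polynomial $p$ of degree less than $t$.

By \eqref{eq:ls}, $h'(\lambda)$ is the minimum of $\ip w{Mw}$ over $w\in\R e\oplus V_t$ with $\ip we=1$.
Optimizing over the scale of $w$ gives
\[
\frac1{h'(\lambda)}=\max_{w\in\R e\oplus V_t}\bigl(2\ip we-\ip w{Mw}\bigr),
\qquad\text{and likewise}\qquad
\frac1{h(\lambda)}=\ip e{M^{-1}e}.
\]
Let $R$ be the Chebyshev polynomial of degree $t$ for the interval $[1,L^2]$, normalized by $R(0)=1$.
On that interval, $|R|\le1/\cosh(2tu)$.
Write $R(x)=1-xp(x)$ and take $w=p(M)e$. Then
\[
\frac1{h'(\lambda)}\ge\ip e{M^{-1}(I-R(M)^2)e}\ge\frac{\tanh^2(2tu)}{h(\lambda)} .
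\]
The last claim follows from \eqref{eq:alpha} with $t=\lceil T/2\rceil$.
\end{proof}

\subsection{Reduction by random projection}\label{ssec:project}

We next treat ellipsoids with few long axes.
The basic example is $A_i=L^2I-\beta P_i$, where $P_i$ is the orthogonal projection onto an $m$-dimensional tangent space.

\begin{theorem}\label{thm:lowrank}
Suppose that a family has aspect ratio at most $L$ and that $\rank(L^2I-A_i)\le m$ for all $i$.
For $0<\varepsilon<1$, it has a $(1+\varepsilon)$-model in dimension $O(L^4(m+\log n)/\varepsilon^2)$.
\end{theorem}

\begin{proof}
Divide the orientation matrices by $L^2$.
Then $A_i=I-G_iG_i^\top$ with $G_i\in\R^{d\times m}$ and $\norm{G_i}^2\le1-L^{-2}$.
Put $\eta=\varepsilon/(80L^2)$.

We use the standard subspace embedding theorem \cite[Section 2.1]{Woodruff}: given a subspace of dimension $k$, a normalized Gaussian matrix $\Pi$ with $O((k+\log(1/p))/\eta^2)$ rows satisfies
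\begin{equation}\label{eq:embed}
|\ip{\Pi a}{\Pi b}-\ip ab|\le\eta\norm a\norm b
\end{equation}
for all $a,b$ in the subspace, with probability at least $1-p$.
By a union bound, $O((m+\log n)/\eta^2)$ rows suffice to have \eqref{eq:embed}, for all $i,j,l$, on the span of $c_j-c_i$, $c_l-c_i$ and the columns of $G_i,G_j,G_l$.
Define
\[
c_i'=\Pi c_i,\qquad G_i'=\Pi G_i,\qquad A_i'=I-G_i'G_i'^\top .
\]
Since $\norm{G_i'}^2\le(1+\eta)(1-L^{-2})$, we have $A_i'\succeq I/(2L^2)$.

Fix $\lambda$.
For $\xi_1,\dots,\xi_n\in\R^m$, put $x(\xi)=\sum_j\lambda_j(c_j+G_j\xi_j)$.
For $x=x(\xi)$ we have $x-c_i=\sum_j\lambda_ja_{ij}$, where $a_{ij}=c_j-c_i+G_j\xi_j$.
Let $N_i=\sum_j\lambda_j\norm{a_{ij}}$.
Then $\norm{G_i^\top(x-c_i)}\le N_i$, and \eqref{eq:embed} gives
\[
\bigl|\norm{\Pi(x-c_i)}^2-\norm{x-c_i}^2\bigr|\le\eta N_i^2,\qquad
\norm{G_i'^\top\Pi(x-c_i)-G_i^\top(x-c_i)}\le\eta N_i .
\]
Hence $|q_i'(\Pi x)-q_i(x)|\le4\eta N_i^2$. Averaging over $i$ gives
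\begin{equation}\label{eq:compare}
|q_\lambda'(\Pi x(\xi))-q_\lambda(x(\xi))|\le4\eta\Bigl(4v(\lambda)+2\sum_j\lambda_j\norm{\xi_j}^2\Bigr).
\end{equation}

The minimizer $x$ of $q_\lambda$ satisfies $\sum_j\lambda_jA_j(x-c_j)=0$, that is, $x=x(\xi)$ with $\xi_j=G_j^\top(x-c_j)$.
Both $v(\lambda)$ and $\sum_j\lambda_j\norm{\xi_j}^2$ are at most $\sum_j\lambda_j\norm{x-c_j}^2\le L^2h(\lambda)$.
So \eqref{eq:compare} yields $h'(\lambda)\le(1+24L^2\eta)h(\lambda)$.

In the same way, the minimizer of $q_\lambda'$ is $\Pi x(\xi')$ for some $\xi'$ with $\sum_j\lambda_j\norm{\xi_j'}^2\le2L^2h'(\lambda)$.
Also $v(\lambda)\le2v'(\lambda)\le4L^2h'(\lambda)$.
So \eqref{eq:compare} yields $h(\lambda)\le(1+80L^2\eta)h'(\lambda)$.
By Lemma~\ref{lem:dual}, $(1+\varepsilon)^{-1/2}r\le r'\le(1+\varepsilon)^{1/2}r$, and we rescale.
\end{proof}

The case $m=0$, $L=1$ is the known result for balls \cite{Sheehy}.

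\subsection{Reduction near the threshold}\label{ssec:threshold}

When $\alpha$ is slightly smaller than $L$, we only have to do slightly better than balls.
We show that each ellipsoid then needs to remember its shape in just $n^{O(\delta)}$ directions.
These directions point towards centers chosen as hubs.
The first two lemmas are about an arbitrary set of points $c_1,\dots,c_n\in\R^d$.
We write $\diam S$ for the diameter of $\{c_i\colon i\in S\}$.

\begin{lemma}\label{lem:hubs}
Fix $K\ge1$ and $0<\eta<1/8$, and let $n\ge n_0(K,\eta)$.
For every $\rho>0$ there are lists $\Lambda_1(\rho),\dots,\Lambda_n(\rho)\subseteq[n]$, each of size at most $2\eta^{-2}n^{16/K^2}\log^2n$, with the following property.
For every probability vector $\lambda$ with $\diam(\supp\lambda)\le\rho$, there is an index $l$ such that
\[
\norm{c_l-c_i}\le(K+1)\rho\ \text{ for all }i\in\supp\lambda,
\qquad
\sum_{i\colon l\notin\Lambda_i(\rho)}\lambda_i\le8\eta .
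\]
\end{lemma}

\begin{proof}
Put $\sigma=K\rho/(4\sqrt{\log n})$, $M=\eta^{-2}e^{\rho^2/\sigma^2}=\eta^{-2}n^{16/K^2}$ and $R=\log^2n$.
Let $g$ be a standard Gaussian vector.
Let $\mu_j$ be the law of the index of the center nearest to $c_j+\sigma g$, with ties broken by index.
For a pair $(i,j)$ with $\norm{c_i-c_j}\le\rho$, call $l$ \emph{bad} if $\norm{c_l-c_j}>K\rho$ or $\mu_j(l)>M\mu_i(l)$.

The index $l$ can be chosen only if $\sigma\ip g{c_l-c_j}\ge\norm{c_l-c_j}^2/2$.
So $\mu_j(l)\le e^{-K^2\rho^2/(8\sigma^2)}=n^{-2}$ for each bad index of the first kind.
The set $B$ of bad indices of the second kind has $\mu_i(B)\le1/M$.
The likelihood ratio of the two Gaussians has second moment $e^{\norm{c_i-c_j}^2/\sigma^2}$, so Cauchy--Schwarz gives $\mu_j(B)^2\le e^{\rho^2/\sigma^2}/M=\eta^2$.
The bad indices therefore have total $\mu_j$-mass at most $\eta+1/n\le2\eta$.

Take a Poisson process of unit intensity on $[n]\times[0,\infty)$.
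Let $\Omega_j$ be the set of its points $(l,t)$ with $t\le R\mu_j(l)$.
Let $\Lambda_i(\rho)$ be the set of first coordinates of its points $(l,t)$ with $t\le RM\mu_i(l)$.
By Chernoff bounds, the following hold except with probability $O(n^2e^{-\Omega(\eta R)})<1$:
every $\Omega_j$ has at least $R/2$ points;
every list has size at most $2RM$;
and for every pair $(i,j)$ as above, at most $4\eta R$ points of $\Omega_j$ have a bad index.
Fix such an outcome.

Given $\lambda$, choose $j\in\supp\lambda$.
By averaging, there is a point $(l,t)\in\Omega_j$ such that the set of $i$ for which $l$ is bad for $(i,j)$ has $\lambda$-mass at most $8\eta<1$.
In particular $\norm{c_l-c_j}\le K\rho$.
For all other $i\in\supp\lambda$ we have $t\le R\mu_j(l)\le RM\mu_i(l)$, so $l\in\Lambda_i(\rho)$.
\end{proof}

We now combine all scales, with no dependence on the spread of the points.

\begin{lemma}\label{lem:directions}
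Fix $0<\gamma\le2^{-9}$.
There are subspaces $Z_1,\dots,Z_n\subseteq\R^d$ of dimension at most $n^{2^{13}\gamma+o(1)}$ with the following property.
For every $\lambda$ with $v(\lambda)\ge\diam(\supp\lambda)^2/8>0$, there is $z\in H_\lambda$ with
\[
z_i\in Z_i,\qquad\ip ze=v(\lambda),\qquad\norm z^2\le v(\lambda)/\gamma .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hubs} with $K=(512\gamma)^{-1/2}$ and $\eta=2^{-11}(K+1)^{-2}$ at every scale $\rho\in\{2^a\colon a\in\mathbb Z\}$.
Let $N_i(\rho)$ be the number of indices $l$ with $\norm{c_l-c_i}\le\rho$.
Call $i$ \emph{active} at scale $\rho$ if $N_i(4\rho)\ge2N_i(\rho/32)$, and \emph{quiet} otherwise.
The product of $N_i(4\rho)/N_i(\rho/32)$ over all scales telescopes to at most $n^7$.
So each $i$ is active at no more than $7\log_2n$ scales.

Two quiet centers at distance at most $2\rho$ are in fact at distance at most $\rho/16$.
Otherwise their balls of radius $\rho/32$ would be disjoint, and the one whose ball contains fewer indices would be active.

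For each scale $\rho$ at which $i$ is active, we record the vectors $c_l-c_i$ with $l\in\Lambda_i(\rho)$.
We also record $c_l-c_i$ for one quiet $l$ with $\norm{c_l-c_i}\le\rho$, if there is one.
Let $Z_i$ be the span of the recorded vectors. Its dimension is as claimed.

Given $\lambda$, write $v=v(\lambda)$ and choose the scale with $\rho/2<\diam(\supp\lambda)\le\rho$. Then $\rho^2\le32v$.
We claim that there are a point $a\in\R^d$ and vectors $z_i\in Z_i$ with
\begin{equation}\label{eq:hub}
\norm{z_i}\le(K+1)\rho,\qquad\sum_i\lambda_i\norm{z_i-(a-c_i)}^2\le(\rho/16)^2 .
\end{equation}
Suppose first that some $j\in\supp\lambda$ is quiet, and take $a=c_j$.
For quiet $i$, take $z_i=0$.
For active $i$, take $z_i=c_l-c_i$, where $l$ is the quiet index recorded by $i$.
In both cases $\norm{z_i-(a-c_i)}\le\rho/16$, by the observation on quiet centers.
Suppose instead that all of $\supp\lambda$ is active.
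Take $l$ from Lemma~\ref{lem:hubs} and $a=c_l$.
Put $z_i=a-c_i$ if $l\in\Lambda_i(\rho)$, and $z_i=0$ otherwise.
The sum in \eqref{eq:hub} is then at most $8\eta(K+1)^2\rho^2=(\rho/16)^2$. This proves the claim.

The tuple $(a-c_i)_i$ differs from $e$ by a constant tuple, so its inner product with $e$ is $v$.
By \eqref{eq:hub},
\[
\ip ze\ge v-\rho\sqrt v/16\ge v/2,\qquad\norm z^2\le4K^2\rho^2\le128K^2v .
\]
Multiplying $z$ by $v/\ip ze\le2$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:near}
If $1<\alpha<L$ and $\delta\le1/3072$, then $D(n,L,\alpha)\le n^{6\cdot2^{13}\delta+o(1)}$.
\end{proposition}

\begin{proof}
Take the subspaces $Z_i$ of Lemma~\ref{lem:directions} with $\gamma=6\delta$.
Let $B_i=L^2I-A_i$, so that $0\preceq B_i\preceq\beta I$.
Let $Q_i$ be the orthogonal projection onto $B_i^{1/2}Z_i$.
Keep the centers, and put
\[
A_i'=L^2I-B_i^{1/2}Q_iB_i^{1/2}.
\]
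Then $A_i\preceq A_i'\preceq L^2I$ and $\rank(L^2I-A_i')\le\dim Z_i$.
In particular $r'\ge r$.
We will show that
\begin{equation}\label{eq:gain}
h'(\lambda)\le(L^2-\beta\gamma/5)\,r(S)^2\qquad\text{for all }S\text{ and all }\lambda\in\Delta(S).
\end{equation}
By \eqref{eq:alpha}, $L^2-\beta\gamma/5<\alpha^2$.
So the proposition follows from \eqref{eq:gain} by applying Theorem~\ref{thm:lowrank} to the new family, with $\varepsilon$ depending only on $L$ and $\alpha$.

If $v(\lambda)\le r(S)^2/2$, then \eqref{eq:gain} follows from $h'\le L^2v$.
Otherwise Lemma~\ref{lem:directions} applies, because $r(S)\ge\frac12\diam S$.
Rescale so that $v(\lambda)=1$.
Then $1\le h(\lambda)\le r(S)^2$ and $h'(\lambda)\le L^2$, and we have $z$ with $\ip ze=1$ and $\norm z^2\le1/\gamma$.
Put $\tau=\beta\gamma/(4L^2)\le1/4$.
If $h(\lambda)\ge1+\tau$, then
\[
h'(\lambda)/h(\lambda)\le L^2/(1+\tau)\le L^2(1-4\tau/5)=L^2-\beta\gamma/5,
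\]
as required.

Assume now that $h(\lambda)<1+\tau$.
Let $\mathbf N=(\mathbf A-I)/\beta$, so that $0\preceq\mathbf N\preceq I$ and $\mathbf B=\beta(I-\mathbf N)$.
If $c_\lambda+y$ minimizes $q_\lambda$, then \eqref{eq:ls} gives $h(\lambda)-1\ge\norm y^2+\beta\norm{\mathbf N(e+y)}^2$.
By Cauchy--Schwarz,
\[
\norm{\mathbf Ne}\le\norm y+\norm{\mathbf N(e+y)}\le\sqrt{(1+1/\beta)\tau}=\sqrt\gamma/2 .
\]
Hence $\ip e{\mathbf Bz}=\beta(1-\ip{\mathbf Ne}z)\ge\beta/2$.
Since $\mathbf B^{1/2}z$ lies in the range of $\mathbf Q$,
\[
h'(\lambda)\le q_\lambda'(c_\lambda)=L^2-\norm{\mathbf Q\mathbf B^{1/2}e}^2
\le L^2-\frac{\ip e{\mathbf Bz}^2}{\ip z{\mathbf Bz}}\le L^2-\frac{\beta\gamma}4 .
\]
This gives \eqref{eq:gain}, because $r(S)\ge1$.
\end{proof}

\subsection{Non-existence of smaller models}\label{ssec:lower}

A family in low dimension has few parameters, so it cannot encode many independent choices.

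\begin{definition}
A collection $\cS$ of non-empty subsets of $[n]$ is \define{shattered with gap $g$} by a class of families if there is $\rho>0$ with the following property.
For every $\cF\subseteq\cS$, some family in the class has $r(S)\ge g\rho$ for all $S\in\cF$, and $r(S)\le\rho$ for all $S\in\cS\setminus\cF$.
\end{definition}

\begin{lemma}\label{lem:count}
Let $\cS$ consist of sets of size at most $k$, and let it be shattered with gap $g>\alpha$.
Suppose that for every family in the class there is a family in $\R^D$ with $r\le r'\le\alpha r$ on $\cS$.
Then $D\ge c\sqrt{|\cS|/(n\log n)}$, where $c=c(k,g,\alpha)>0$.
\end{lemma}

\begin{proof}
Choose an integer $K$ with $g^2K/(K+k)>\alpha^2$, and put $\tau=\alpha^2\rho^2$.
For $S\in\cS$, consider the non-negative integer vectors $w$ supported in $S$ whose sum $|w|$ lies in $[1,K+k]$.
If $S\notin\cF$, then $h'(w/|w|)\le\tau$ for all of them.
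If $S\in\cF$, let $\lambda$ maximize $h'$ on $\Delta(S)$ and take $w_i=\lceil K\lambda_i\rceil$.
As the $q_i'$ are non-negative, $h'(w/|w|)\ge Kh'(\lambda)/(K+k)>\tau$.

Let $M_i$ be the symmetric matrix of order $D+1$ that represents $q_i'(x)-\tau$ as a quadratic form in $(x,1)$.
By the Schur complement formula,
\[
\det\Bigl(\sum_iw_iM_i\Bigr)=\det\Bigl(\sum_iw_iA_i'\Bigr)\cdot|w|\cdot\bigl(h'(w/|w|)-\tau\bigr).
\]
So $\cF$ is determined by the signs of $O(n^k)$ fixed polynomials of degree $D+1$ in the entries of $M_1,\dots,M_n$.
There are at most $3nD^2$ such variables.
Now $m$ real polynomials of degree at most $t$ in $\nu\ge2$ variables have at most $(50tm)^\nu$ sign patterns \cite[Theorem 6.2.1]{Mat02}.
Hence $|\cS|=O(nD^2\log(nD))$.
Since $|\cS|\le n^k$, the claim follows.
\end{proof}

Our first construction matches Proposition~\ref{prop:near}. It uses only axis-parallel ellipsoids.

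\begin{proposition}\label{prop:boundary}
For $1<\alpha<L$, we have $D(n,L,\alpha)\ge n^{\delta/2-o(1)}$.
\end{proposition}

\begin{proof}
Let $s=\lfloor1/\delta\rfloor+1\ge2$, and let $N$ be the largest integer with $\binom N{s-1}\le n$.
Let $\cF$ be any collection of $s$-subsets of $[N]$.
For each $(s-1)$-subset $U$, take the ellipsoid in $\R^N$ centered at the indicator vector $\mathbf 1_U$, with a diagonal orientation matrix.
Its $a$-th diagonal entry is $1$ if $a\notin U$ and $U\cup\{a\}\notin\cF$, and it is $L^2$ otherwise.

For an $s$-set $W$, let $S_W$ consist of its $(s-1)$-subsets.
In computing $r(S_W)$, we may set the coordinates outside $W$ to zero.
By convexity and symmetry we may then take $x=(1-y)\mathbf 1_W$.
Let $\theta=L^2$ if $W\in\cF$, and $\theta=1$ otherwise. Then
\[
r(S_W)^2=\min_y\bigl((s-1)L^2y^2+\theta(1-y)^2\bigr)=\Bigl(\frac1{(s-1)L^2}+\frac1\theta\Bigr)^{-1}.
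\]
The ratio of the two possible values is $L^2-\beta/s$, which exceeds $\alpha^2$ by \eqref{eq:alpha}.
So the $\binom Ns$ sets $S_W$ are shattered with a gap larger than $\alpha$, using $\binom N{s-1}$ ellipsoids.
Lemma~\ref{lem:count} gives $D=\Omega(\sqrt{N/\log n})$.
Finally, $N=\Omega(n^{1/(s-1)})$ and $1/(s-1)\ge\delta$.
\end{proof}

To match Proposition~\ref{prop:slice}, we must shatter $n^{\Omega(T)}$ sets.
We use one coordinate for each small subset $U$ of the ground set, and the $i$-th ellipsoid couples $U$ with $U\cup\{i\}$.
Then the ellipsoids indexed by a set $W$ link $\emptyset$ to $W$ along all orderings of $W$ at once.

\begin{proposition}\label{prop:ladder}
Let $L>1$ and $N\ge s\ge2$.
Families of $2N$ ellipsoids of aspect ratio at most $L$ shatter $\binom Ns$ sets of size $2s$ with gap $\coth(2\pi su)$.
\end{proposition}

\begin{proof}
\emph{Construction.}
Put
\[
m_0=1,\qquad m_t=\frac s{\sqrt{t(s-t)}}\quad(0<t<s),\qquad\omega_t=m_t\Big/\binom st\quad(0\le t<s).
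\]
The ambient space has a coordinate $x_U$ for each $U\subseteq[N]$ with $|U|<s$.
We write $y_U=x_U/\sqrt{\omega_{|U|}}$.
Given a collection $\cF$ of $s$-subsets of $[N]$, define for $i\in[N]$
\begin{equation}\label{eq:phi}
\varphi_i(x)=\sum_{\substack{U\not\ni i\\|U|\le s-2}}\frac{(y_U-y_{U\cup\{i\}})^2}{1/\omega_{|U|}+1/\omega_{|U|+1}}
\;+\sum_{\substack{U\not\ni i\\U\cup\{i\}\in\cF}}x_U^2 .
\end{equation}
Each coordinate occurs in at most one term.
By Cauchy--Schwarz, each term is at most the sum of the squares of its coordinates.
So $\psi_i(x)=\norm x^2+\beta\varphi_i(x)$ lies between $\norm x^2$ and $L^2\norm x^2$.

Let $x^\pm$ be obtained from $x$ by replacing $x_\emptyset$ with $1\pm x_\emptyset$.
Our family consists of the $2N$ functions $q_{i,\pm}(x)=\psi_i(x^\pm)$, and it has aspect ratio at most $L$.
For an $s$-set $W$, put $S_W=W\times\{+,-\}$.

\emph{Reduction to a chain.}
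The function $\max_{S_W}q_{i,\pm}$ is convex and even in $x_\emptyset$, so it has a minimizer with $x_\emptyset=0$.
Thus $r(S_W)^2$ is the minimum of $\max_{i\in W}\psi_i(x)$ subject to $x_\emptyset=1$.
For $i\in W$, no term of \eqref{eq:phi} couples a subset of $W$ with a non-subset.
We may therefore set $x_U=0$ for $U\not\subseteq W$.
The permutations of $W$ now permute the $\psi_i$, so by convexity we may assume that $y_U=y_{|U|}$ depends only on $|U|$.
Counting subsets gives
\begin{equation}\label{eq:chain}
r(S_W)^2=\min_{y_0=1}\ \sum_{t=0}^{s-1}m_ty_t^2+\beta\sum_{t=0}^{s-2}\frac{(y_t-y_{t+1})^2}{p_t}+\beta\,\mathbf 1_{W\in\cF}\,\frac{y_{s-1}^2}{p_{s-1}},
\end{equation}
where
\[
p_t=\frac s{(s-t)m_t}+\frac s{(t+1)m_{t+1}}\quad(t\le s-2),\qquad p_{s-1}=\frac s{m_{s-1}} .
\]
For $0<t<s$ we have $\frac s{m_t}\bigl(\frac1{s-t}+\frac1t\bigr)=m_t$. Hence
\begin{equation}\label{eq:pi}
\sum_{t=0}^{s-1}p_t=\sum_{t=0}^{s-1}m_t\le\int_0^s\frac{s\,dx}{\sqrt{x(s-x)}}=\pi s .
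\end{equation}
For the inequality, the integrand is convex, so its integral over $[t-\frac12,t+\frac12]$ is at least $m_t$ for $0<t<s$.
Its integral over $[0,\frac12]$ is at least $\sqrt{2s}\ge m_0$.

\emph{The gap.}
Let $\sigma=\beta^{-1/2}=\sinh u$.
Eliminating $y_{s-1},\dots,y_1$ from \eqref{eq:chain} in turn gives $\sigma r(S_W)^2=Y_0$, where
\[
Y_t=\sigma m_t+\frac1{\sigma p_t+1/Y_{t+1}},\qquad
Y_s=\begin{cases}\infty&\text{if }W\in\cF,\\0&\text{if }W\notin\cF.\end{cases}
\]
The map $Y_s\mapsto Y_0$ is the M\"obius transformation with matrix
\[
M=\prod_{t=0}^{s-1}\begin{pmatrix}1&\sigma m_t\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\sigma p_t&1\end{pmatrix}.
\]
The two values of $Y_0$ are $M_{11}/M_{21}$ and $M_{12}/M_{22}$.
Since $\det M=1$, their ratio is $1+1/(M_{12}M_{21})$.

A factor of $M$ with off-diagonal entry $\sinh z$ is entrywise at most
$\left(\begin{smallmatrix}\cosh z&\sinh z\\\sinh z&\cosh z\end{smallmatrix}\right)$,
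and these matrices multiply by adding the parameters $z$.
By \eqref{eq:pi} and the concavity of $\arsinh$ on $[0,\infty)$, the $2s$ parameters sum to at most
$2s\arsinh(\pi\sinh u)\le2\pi su$.
So $M_{12},M_{21}\le\sinh(2\pi su)$, and the ratio of the two values of $r(S_W)^2$ is at least $\coth^2(2\pi su)$.
\end{proof}

We can now answer \textbf{Q}.

\begin{theorem}\label{thm:main}
Fix $L>1$ and $\alpha>1$.
\begin{enumerate}
\item If $\alpha>L$, then $D(n,L,\alpha)=O(\log n)$.
\item If $\alpha=L$, then $D(n,L,\alpha)=n^{o(1)}$.
\item If $\alpha<L$, then, with $\delta$ and $T$ as in \eqref{eq:main} and for all $n\ge n_0(L,\alpha)$,
\[
n^{\delta T/60}\le D(n,L,\alpha)\le n^{2^{16}\delta T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing each $A_i$ by $L^2I$ gives an $L$-model.
Applying Theorem~\ref{thm:lowrank} to it, with $m=0$ and $1+\varepsilon\le\alpha/L$, proves the first claim.
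The second follows from Proposition~\ref{prop:near}, by monotonicity in $\alpha$ and letting $\delta\to0$.

Let $\alpha<L$, and recall that $\delta<1<T$.
If $\delta\le1/3072$, the upper bound follows from Proposition~\ref{prop:near}.
Otherwise it follows from Proposition~\ref{prop:slice}, since $\lceil T/2\rceil\le T\le3072\,\delta T$.

If $T\le8\pi$, the lower bound follows from Proposition~\ref{prop:boundary}, since $\delta/2\ge\delta T/(16\pi)>\delta T/60$.
Otherwise take $s=\lceil T/(2\pi)\rceil-1$ and $N=\lfloor n/2\rfloor$ in Proposition~\ref{prop:ladder}.
Then $2\pi s<T$, so the gap exceeds $\coth(Tu)=\alpha$.
Lemma~\ref{lem:count} gives $D\ge n^{(s-1)/2-o(1)}$, and $(s-1)/2\ge T/(4\pi)-1\ge T/(8\pi)$.
\end{proof}

The lower bounds also limit representations other than ellipsoids.
Any data structure that reports all MIRs up to a factor $\alpha$ determines $\cF$.
So it needs $n^{\Omega(\delta T)}$ bits per ellipsoid in the worst case.

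\section{Intersections of few ellipsoids}\label{sec:few}

Persistent homology in degrees up to $k-2$ depends only on the MIRs of sets of size at most $k$.
In this section we fix $k\ge2$ and find the exact exponent for preserving these MIRs.
The upper bound holds for every filtration, whether or not it comes from ellipsoids.

A \define{program} consists of a real vector space $X$, a linear functional $\ell$ on $X$, and a subspace $X_p\subseteq X$ for each input $p$ from some finite set.
It \define{accepts} a set $P$ of inputs if $\ell$ vanishes on $\bigcap_{p\in P}X_p$.
This is a monotone span program in dual form, and supersets of accepted sets are accepted.

Programs with the same inputs can be combined.
Their AND is computed by the direct sum, with the sum of the functionals.
Their OR is computed by the subspace of the direct sum on which all the functionals agree, with the common value as functional.
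In both cases the dimension is at most the sum of the dimensions.

\begin{lemma}\label{lem:program}
Let $F$ be a monotone $\{0,1\}$-valued function on the non-empty subsets of $[n]$ of size at most $k$.
There is a program of dimension $O_k(n^{(k-1)/2}\log n)$, with inputs $[n]$, that accepts such a set $S$ if and only if $F(S)=1$.
\end{lemma}

\begin{proof}
We first build a program with inputs $(a,i)\in[k]\times[n]$, where we call $a$ the role.
Encode each $i$ as a pair $(i',i'')\in[N]^2$, with $N=\lceil\sqrt n\,\rceil$.
The variables are tensors $x_a,y_a\in(\R^N)^{\otimes a}$ for $0\le a<k$, and $\ell=x_0$.
For $a<k$, the input $(a,i)$ imposes the equations
\[
x_a=x_{a-1}\otimes\mathbf 1_{\{i'\}},\qquad y_{a-1}=y_a(\,\cdot\,,i'').
\]
The input $(k,i)$ imposes $y_0=0$ and $y_{k-1}=M_ix_{k-1}$.
Here $M_i$ has the entry $F(\{i_1,\dots,i_{k-1},i\})$ in row $(i_1'',\dots,i_{k-1}'')$ and column $(i_1',\dots,i_{k-1}')$, and its unused entries are zero.

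Suppose that exactly one input $(a,i_a)$ of each role is present.
Then the equations other than $y_0=0$ express all variables in terms of a free $x_0$, and they give $y_0=F(\{i_1,\dots,i_k\})\,x_0$.
So the program accepts if and only if $F(\{i_1,\dots,i_k\})=1$.
We take its AND with $k$ one-dimensional programs, each of which checks that one role is present.
The result $\mathcal G$ has dimension $O_k(n^{(k-1)/2})$.

A random choice gives $O_k(\log n)$ maps $\chi\colon[n]\to[k]$ such that, on every set of size at most $k$, one of them is injective.
For each $\chi$ and each $J\in[k]^k$, let $\mathcal G_{\chi,J}$ be a copy of $\mathcal G$ in which $i$ supplies all inputs $(a,i)$ with $J_a=\chi(i)$.
The required program is $\bigwedge_\chi\bigvee_J\mathcal G_{\chi,J}$.

Indeed, suppose that $F(S)=1$, and list $S$ as $i_1,\dots,i_k$, with repetitions if necessary.
For every $\chi$, the copy with $J_a=\chi(i_a)$ accepts $S$.
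Suppose that $F(S)=0$, and choose $\chi$ injective on $S$.
In every $\mathcal G_{\chi,J}$, each role then receives at most one input.
Since $F$ vanishes on the subsets of $S$, none of these copies accepts.
\end{proof}

\begin{theorem}\label{thm:skeleton}
Fix $k\ge2$ and $\alpha>1$.
\begin{enumerate}
\item Let $f$ be any monotone function with values in $[1,\Phi]$ on the sets $S\subseteq[n]$ with $2\le|S|\le k$.
There is a family in dimension $O(n^{(k-1)/2}\log n\,\log(2\Phi))$ whose MIRs satisfy $f\le r'\le\alpha f$ on these sets.
\item There are $L$ and $\Phi$, depending only on $k$ and $\alpha$, such that some $f$ as above requires dimension $\Omega(n^{(k-1)/2}/\sqrt{\log n})$.
This $f$ can be taken to be the MIR function of a family of aspect ratio at most $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, consider the levels $\rho_j=\alpha^{j/2}\le\Phi$ with $j\ge0$. There are $O(\log(2\Phi))$ of them.
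Put $w_0=1$ and $w_j=\rho_j^2-\rho_{j-1}^2$.
For each level, Lemma~\ref{lem:program} gives a program that accepts a set $S$ of size at most $k$ exactly when $|S|\ge2$ and $f(S)\ge\rho_j$.
Let $X$ be the direct sum of their spaces, with any Euclidean norm.
Let $X_i$ be the direct sum of their subspaces for the input $i$, and let $\ell_j$ be their functionals.
No program accepts a singleton, so there is $c_i\in X_i$ with $\ell_j(c_i)=1$ for all $j$.
For $\eta>0$, define
\[
q_i'(x)=\sum_jw_j(\ell_j(x)-1)^2+\eta^{-1}\operatorname{dist}(x,X_i)^2+\eta\norm{x-c_i}^2 .
\]
This is a positive definite quadratic form in $x-c_i$.

Fix $S$ with $2\le|S|\le k$, and let $\rho_J$ be the largest level not exceeding $f(S)$.
Some point of $\bigcap_{i\in S}X_i$ has $\ell_j=0$ for $j\le J$ and $\ell_j=1$ for $j>J$.
Evaluating there gives $r'(S)^2\le\rho_J^2+O(\eta)$.
It follows that an optimal point $x$ is at distance $O(\sqrt\eta)$ from each $X_i$ with $i\in S$.
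For $j\le J$, the functional $\ell_j$ is a sum of functionals each vanishing on one of these $X_i$, so $\ell_j(x)=O(\sqrt\eta)$.
Hence $r'(S)^2\ge\rho_J^2-O(\sqrt\eta)$.
Thus $r'(S)\to\rho_J\in(f(S)/\sqrt\alpha,f(S)]$ as $\eta\to0$.
Taking $\eta$ small and rescaling proves the first claim.

For the second claim, use the families of Proposition~\ref{prop:ladder} with $s=k$ and $N=\lfloor n/2\rfloor$, repeating one ellipsoid if $n$ is odd.
For each $k$-set $W$, fix a subset $S_W^*\subseteq S_W$ that contains one sign for each $i\in W$ and uses both signs.
If $W\notin\cF$, taking all $y_t=1$ in \eqref{eq:chain} gives $r(S_W^*)^2\le\pi k$.

Suppose that $W\in\cF$. Let $x$ be an optimal point for $S_W^*$, and put $\tau=r(S_W^*)/\sqrt\beta$.
For $(i,\pm)\in S_W^*$, each term of $\varphi_i(x^\pm)$ is at most $\tau^2$.
So $y_U=O_k(\tau)$ for the $(k-1)$-subsets $U$ of $W$.
Removing one element at a time, we get the same bound for all non-empty proper subsets of $W$.
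The terms with $U=\emptyset$ now give both $1+x_\emptyset=O_k(\tau)$ and $1-x_\emptyset=O_k(\tau)$.
Therefore $r(S_W^*)^2\ge c_k\beta$ for some $c_k>0$.

Finally, add one new coordinate for each ellipsoid, extend all orientation matrices by the identity, and move each center by its own new unit vector.
This increases each squared MIR by an amount in $[0,1]$.
All MIRs of sets of size at least $2$ now lie in $[2^{-1/2},(L^2+1)^{1/2}]$, and dilating the centers by $\sqrt2$ puts them in $[1,2L]$.
If $L$ is so large that $c_k\beta>\alpha^2(\pi k+1)$, then the $\binom Nk$ sets $S_W^*$ are shattered with a gap larger than $\alpha$.
Lemma~\ref{lem:count} finishes the proof.
\end{proof}

When the spread $\Phi$ is polynomial in $n$, the optimal dimension is therefore $\sqrt n$ for pairs, $n$ for triples and $n^{3/2}$ for quadruples, up to logarithmic factors.

\section{Conclusion and future directions}

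Ellipsoidal \v Cech filtrations of aspect ratio $L$ can always be reduced to dimension $n^{o(1)}$ exactly when a distortion of at least $L$ is allowed.
Below this threshold, the optimal dimension is $n^{\Theta(\delta T)}$.
A logarithmic target dimension with small distortion thus requires more than a bound on the aspect ratio.
Theorem~\ref{thm:lowrank} shows that alignment with low-dimensional tangent spaces is enough.

Several questions remain.
The constants in the exponent of Theorem~\ref{thm:main} are far apart.
For large $T$, the proofs place the exponent between $T/(4\pi)-1$ and $\lceil T/2\rceil$, and we do not know the correct leading constant.
We also do not know how much of the factor $L^4$ in Theorem~\ref{thm:lowrank} is necessary.
Lastly, our lower bounds concern the filtration on the given vertices, which is what one needs in order to locate a gap in a sample.
They leave open whether the barcode alone can be reproduced in a lower dimension.

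\appendix
\section{Notation}\label{app:notation}

\begin{center}
\begin{tabular}{@{}l p{0.72\textwidth}@{}}
\toprule
Symbol & Meaning\\
\midrule
$c_i,\ A_i,\ q_i$ & Center, orientation matrix and quadratic function of the $i$-th ellipsoid.\\
$r(S),\ r'(S)$ & MIR of $S$ in the given family and in a model.\\
$L,\ \alpha$ & Bound on the aspect ratio, and allowed distortion.\\
$D(n,L,\alpha)$ & Optimal target dimension.\\
$\beta,\ u$ & $L^2-1$ and $\artanh(1/L)$.\\
$\delta,\ T$ & Defined by $\alpha^2=L^2-\beta\delta$ and $\alpha=\coth(Tu)$.\\
$q_\lambda,\ h(\lambda)$ & The function $\sum_i\lambda_iq_i$ and its minimum.\\
$c_\lambda,\ v(\lambda)$ & Mean and variance of the centers under $\lambda$.\\
$H_\lambda,\ e$ & Weighted space of tuples, and the tuple $(c_\lambda-c_i)_i$.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
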